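# CONVERGENCE RATES OF SAMPLING FOR ROBUST OPTIMIZATION WITH DECISION-DEPENDENT INFORMATION DISCOVERY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation by uniform sampling of the worst-case cost of a fixed first-stage decision in robust optimization with decision-dependent information discovery. The uncertainty set is a full-dimensional polytope in $\mathbb R^n$, the recourse is continuous and bounded, and the cost is finite. The estimator is known to converge almost surely. We show that its expected error after $k$ samples is $O(k^{-1/\alpha})$, with a constant that depends on the instance. The worst-case exponent $\alpha$ is governed by $n$, the number $q$ of queries, and the number $m$ of uncertain constraints. It equals $n$ if $m=1$ or $q=1$, and it equals $nq$ if $m=2$. It is $\Theta(nq^{m-1})$ for each fixed $m$, and $n\binom{m+q-1}{q}^{\Theta(1)}$ uniformly over all $m,q\ge2$. The lower bounds use downward monotone polytopes and uncertain recourse matrices with coefficients in $\{0,\pm1\}$. We also construct small instances in which discovery is worthless, yet its estimated value is 100% with high probability unless $k$ is doubly exponential in $q$.

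## 1. INTRODUCTION

Decision-dependent information discovery (DDID) models situations in which the recourse decision may depend only on the uncertain parameters that one has chosen to query; see Vayanos et al. (2026). Karabas et al. (2026) recently studied the case of polyhedral uncertainty and continuous recourse,

$$\inf_{x\in\mathcal X,\,w\in\mathcal W}\Phi(w,x),\qquad \Phi(w,x):=\sup_{\xi\in\Xi}\ \inf_{y\in\mathcal Y(w,x,\xi)}c^\top y. \tag{DDID}$$

Here, $w\in\{0,1\}^n$ marks the queried parameters, and $T$ and $W$ below are affine. The set $\mathcal Y(w,x,\xi)$ contains the vectors $y$ such that $T(\xi')x+W(\xi')y\le h$ for each $\xi'\in\Xi$ that agrees with $\xi$ on the queried coordinates.

Karabas et al. compute a pair $(w,x)$ by affine decision rules. They assess it by replacing the supremum with a maximum over $k$ uniform samples from $\Xi$, which gives an estimate $\hat\Phi^k(w,x)$. Their Proposition 2 shows that $\hat\Phi^k(w,x)\uparrow\Phi(w,x)$ almost surely, without a rate.

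The rate matters because their comparison of discovery decisions rests on this estimate, and the sampling error is visible in their Table 3. When the budget set is the full box, the scenario $\xi=\mathbf 1$ is worst for every constraint of their facility location problem, so discovery has no value. The table nevertheless reports values of 0.32% and 1.11%. We ask how far Proposition 2 can be improved.

For sampled convex programs, Kanamori and Takeda (2012) and Mohajerin Esfahani et al. (2015) obtain sample sizes of order about $\varepsilon^{-n}$ under Lipschitz and, in the latter work, Slater conditions. These results do not cover (DDID), whose recourse value may be discontinuous and need not attain its supremum (Karabas et al. 2026, Example 1). Linear programs with parameters in the matrix have been studied for their sensitivity (Freund 1985) and their complexity (Boveroux et al. 2026).

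The closest quantitative tools are effective Łojasiewicz inequalities. For polynomials of degree $d$ in $\ell$ variables, Kollár (1999) bounds the exponent at an isolated zero by $(2d)^\ell$, and Basu and Mohammad-Nezhad (2024) obtain $(8d)^{2(\ell+7)}$ in general. Applied directly to the bilinear description below, such bounds are exponential in $m+q$. We borrow Kollár's strategy of perturbing the data and counting critical points. Our examples adapt the classical chains of powers recalled in his Example 1, which Beck et al. (2023) also use in bilevel optimization. We are not aware of an earlier rate for $\hat\Phi^k$ in this setting.

**Contributions.** Consider the instances that satisfy Assumption 1 below and have $n$ parameters, $q$ queries, and at most $m$ constraints depending on $\xi$. As usual, an uncertain objective counts as one such constraint. Let $\alpha(m,q,n)$ be the infimum of the numbers $\alpha>0$ such that $\mathbb E[\Phi-\hat\Phi^k]=O(k^{-1/\alpha})$ on each of these instances. Thus, accuracy $\varepsilon$ takes about $\varepsilon^{-\alpha(m,q,n)}$ samples in the worst case. We prove the following.

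| Case | $\alpha(m,q,n)$ |
|---|---|
| $m=1$ or $q=1$ | $n$ |
| $m=2$ | $nq$ |
| $m$ fixed, $q\to\infty$ | $\Theta(nq^{m-1})$ |
| $n\ge q\ge2$ fixed, $m\to\infty$ | $\Theta(m^q)$ |
| all $m,q\ge 2$ | $n\binom{m+q-1}{q}^{\Theta(1)}$ |

The upper bounds do not depend on the number of recourse variables, deterministic constraints, or facets of $\Xi$. The case $m=2$ is the first in which discovery can have value, by Theorem 3 of Karabas et al. (2026).

Section 2 derives a normal form. Section 3 proves the lower bounds and shows that, for $n=q$, they also hold for any sampling scheme chosen independently of the instance. Section 4 proves the upper bounds. Section 5 collects the results and applies them to the penalty parameter in the adversarial problem.

**Remark 1.** *These are worst-case statements about evaluating a fixed pair $(w,x)$. The slow instances have recourse coefficients of both signs. We do not claim that knapsack or facility location instances are as slow.*

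**Notation.** We write $f\lesssim g$ if $f\le Cg$ whenever the small parameter under consideration is small enough, where $C$ may depend on the instance. The unit simplex of $\mathbb R^m$ is $\Sigma_m$. The order of vanishing at $0$ of a nonzero univariate polynomial $V$ is $\operatorname{ord}V$.

## 2. BASIC PROPERTIES

We fix $(w,x)$ with $q:=\|w\|_1\ge1$ and drop it from the notation.

**Assumption 1.** *The set $\Xi$ is a polytope with nonempty interior, the recourse sets lie in a common compact set, and $\Phi<\infty$.*

Write $\xi=(\mu,\eta)$, where $\mu\in\mathbb R^q$ is queried. Let $P$ be the projection of $\Xi$ onto $\mu$, and let $\Xi(\mu):=\{\eta:(\mu,\eta)\in\Xi\}$. The deterministic constraints and a large box define a polytope $Y$. The uncertain constraints read $g_i(\xi,y)\le0$, where $g_i$ is affine in each argument. Then

$$\phi(\mu):=\min\{c^\top y: y\in Y,\ G_i(\mu,y)\le0,\ i=1,\dots,m\},\qquad G_i(\mu,y):=\max_{\eta\in\Xi(\mu)}g_i(\mu,\eta,y).$$

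We have $\Phi=\sup_P\phi$ and $\hat\Phi^k=\max_{j\le k}\phi(\mu^j)$, where the $(\mu^j,\eta^j)$ are independent and uniform on $\Xi$.

### 2.1. A bilinear normal form

For $\lambda\in\mathbb R^m_{\ge0}$ and $\mu\in P$, define

$$L(\lambda,\mu):=\min_{y\in Y}\Big\{c^\top y+\sum_i\lambda_iG_i(\mu,y)\Big\}.$$

The next lemma removes the unqueried parameters by dualization, in the manner of Lemma 3 of Karabas et al. (2026).

**Lemma 1.** *Let Assumption 1 hold. There are finitely many numbers $c_\kappa$ and affine maps $f_\kappa:\mathbb R^q\to\mathbb R^m$ such that*

$$\phi(\mu)=\max_{\lambda\ge0}L(\lambda,\mu),\qquad L(\lambda,\mu)=\min_\kappa\{c_\kappa+\lambda^\top f_\kappa(\mu)\}. \tag{1}$$

*Conversely, any such family defines the function $L$ of the recourse problem*

$$\min\Big\{\sum_\kappa c_\kappa y_\kappa:\ y\ge0,\ \sum_\kappa y_\kappa=1,\ \sum_\kappa y_\kappa f_\kappa(\mu)\le0\Big\}, \tag{2}$$

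*which has $m$ uncertain constraints and is always feasible if some $f_\kappa$ is zero.*

*Proof.* Write $\Xi=\{A'\mu+A''\eta\le r\}$ and $g_i(\mu,\eta,y)=g_i(\mu,0,y)+d_i(y)^\top\eta$. For $\mu\in P$, LP duality gives

$$G_i(\mu,y)=\min\{g_i(\mu,0,y)+(r-A'\mu)^\top u_i:\ u_i\ge0,\ A''^\top u_i=d_i(y)\}.$$

Let $\mathcal Z$ be the set of $(y,u_1,\dots,u_m)$ with $y\in Y$, $u_i\ge0$ and $A''^\top u_i=d_i(y)$. This polyhedron is pointed and does not depend on $(\lambda,\mu)$.

The number $\phi(\mu)$ is the value of a linear program over $\mathcal Z$ with $m$ additional constraints, whose coefficients are affine in $\mu$. Dualizing these constraints gives $\phi=\max_\lambda L$. Moreover, $L(\lambda,\mu)$ is the finite minimum of an affine function over $\mathcal Z$, so it is attained at a vertex. Indexing the vertices by $\kappa$ gives (1).

The converse holds because a linear function on a simplex is minimized at a vertex. $\square$

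### 2.2. Near-optimal scenarios

Let $\rho(\varepsilon)$ be the probability that a uniform point of $\Xi$ satisfies $\phi(\mu)>\Phi-\varepsilon$.

**Lemma 2.** *Let Assumption 1 hold and let $\alpha>0$.*

1. *If $\rho(\varepsilon)\gtrsim\varepsilon^\alpha$, then $\mathbb E[\Phi-\hat\Phi^k]=O(k^{-1/\alpha})$.*
2. *If $\rho(\varepsilon)\lesssim\varepsilon^\alpha$, then $\Phi-\hat\Phi^k=\Omega(k^{-1/\alpha})$ with probability at least $1/2$.*
3. *If $L(\lambda,\mu^*)\ge\Phi-\varepsilon/2$ for some $\lambda\ge0$ and $\mu^*\in P$, then $\rho(\varepsilon)\gtrsim\big(\varepsilon/(1+\|\lambda\|_1)\big)^n$.*

*Proof.* The error is bounded, and it is at least $\varepsilon$ with probability $(1-\rho(\varepsilon))^k\le e^{-k\rho(\varepsilon)}$. Integrating over $\varepsilon$ proves the first claim.

If $\rho(\varepsilon)\le C\varepsilon^\alpha$, a union bound with $\varepsilon=(2Ck)^{-1/\alpha}$ proves the second.

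For the third, (1) shows that $L(\lambda,\cdot)$ is Lipschitz with constant $O(\|\lambda\|_1)$. Choose $\xi^*\in\Xi$ above $\mu^*$, and let $\theta$ be a small constant multiple of $\varepsilon/(1+\|\lambda\|_1)$. Then $\phi\ge L(\lambda,\cdot)>\Phi-\varepsilon$ on the projection of $(1-\theta)\xi^*+\theta\,\Xi$. This subset of $\Xi$ has probability $\theta^n$. $\square$

## 3. LOWER BOUNDS

For $m\ge2$, we use the integers

$$p:=\min\{m-1,q\},\qquad d:=\Big\lfloor\frac{\max\{m-1,q\}}{p}\Big\rfloor,\qquad E:=d(d+1)^{p-1}.$$

We set $E':=E$ if $m-1\le q$, and $E':=(d+1)^{p-1}$ otherwise.

### 3.1. Near-optimal scenarios in a thin tube

The idea is to compute high powers of a number by multiplying Lagrange multipliers with queried parameters. Near-optimality then forces the parameters to follow a monomial curve with very high precision.

Consider two families of variables, $\sigma_1,\dots,\sigma_{m-1}$ and $\nu_1,\dots,\nu_q$. Name the members of the smaller family $a_1,\dots,a_p$, choosing the $\sigma$-family in case of a tie. Name $pd$ members of the other family $b_{ij}$, for $i\le p$ and $j\le d$. We order them as

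$$a_1,\ b_{11},\dots,b_{1d},\ a_2,\ b_{21},\dots,b_{2d},\ \dots,\ a_p,\ b_{p1},\dots,b_{pd},$$

and choose the names so that the last $\nu$-variable in this list is $\nu_q$. Consider the relations

$$b_{i1}=a_i,\qquad b_{i,j+1}=a_ib_{ij}\ \ (j<d),\qquad a_{i+1}=a_ib_{id}\ \ (i<p), \tag{3}$$

together with $\nu_j=0$ for each unnamed $\nu_j$. Unnamed $\sigma$-variables play no role. For $a_1=t$, the solution is

$$a_i=t^{(d+1)^{i-1}},\qquad b_{ij}=t^{\,j(d+1)^{i-1}}. \tag{4}$$

In particular, $b_{pd}=t^E$ and $\nu_q=t^{E'}$.

Let $\mathcal R$ consist of the residuals (left side minus right side) of all these relations, and of the product $a_1b_{pd}$. Each $R\in\mathcal R$ is affine in $\sigma$ and in $\nu$ separately. Hence, with $\lambda=(\lambda_0,\dots,\lambda_{m-1})$, the expression

$$R^\sharp(\lambda,\nu):=\lambda_0R(\lambda_1/\lambda_0,\dots,\lambda_{m-1}/\lambda_0,\nu)$$

is linear in $\lambda$ and affine in $\nu$. We define $b_{pd}^\sharp$ in the same way and set

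$$L_0(\lambda,\nu):=\min\big\{1,\ \ b_{pd}^\sharp,\ \ 1\pm R^\sharp\ (R\in\mathcal R)\big\}.$$

This function has the form (1), with at most $2(m+q)$ terms. For $t\in(0,1]$, the point (4) and $\lambda=t^{-E}(1,\sigma)$ give

$$L_0(\lambda,\nu)=1-t. \tag{5}$$

Let $U_\varepsilon$ be the set of $\nu\in[-1,1]^q$ such that $L_0(\lambda,\nu)>1-\varepsilon$ for some $\lambda\ge0$.

**Lemma 3.** *We have $\operatorname{vol}(U_\varepsilon)\lesssim\varepsilon^{q+(q-1)E}$. Moreover, if $\nu\in[-1,1]^q$, $\lambda\ge0$ and $L_0(\lambda,\nu)>1-\varepsilon$, then $|\nu_q|\lesssim\varepsilon^{E'}$ and $\lambda_0\gtrsim\varepsilon^{-E}$.*

*Proof.* Let $C:=2^{m+q}$ and $\varepsilon\le1/(4C)$. By continuity, it suffices to treat $\lambda_0>0$. Put $\sigma_i:=\lambda_i/\lambda_0$, $\delta:=\varepsilon/\lambda_0$ and $t:=a_1$. The inequality $L_0>1-\varepsilon$ gives

$$\lambda_0b_{pd}>\tfrac12,\qquad \delta<2\varepsilon\, b_{pd},\qquad |R|<\delta\quad\text{for each }R\in\mathcal R.$$

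Taking $R=a_1b_{pd}$ yields $|t|<2\varepsilon$.

We claim that the $\ell$-th variable in the list differs from its value in (4) by at most $(2^\ell-1)\delta$. This is clear for $\ell=1$. Each product in (3) has one $\sigma$-factor and one $\nu$-factor. Since $|\nu_j|\le1$ and $|t|\le1$, we have

$$|\sigma_i\nu_j-t^{e}t^{e'}|\le|\sigma_i-t^e|+|\nu_j-t^{e'}|$$

for any positive integers $e,e'$. The error of a variable is therefore at most $\delta$ plus two earlier errors, which proves the claim.

All errors are thus at most $C\delta$. In particular,

$$b_{pd}\le(2\varepsilon)^E+2C\varepsilon\,b_{pd},\qquad\text{so}\qquad b_{pd}\le2(2\varepsilon)^E.$$

It follows that $\delta\lesssim\varepsilon^{E+1}$, $\lambda_0\gtrsim\varepsilon^{-E}$ and $|\nu_q|\lesssim\varepsilon^{E'}$.

Furthermore, $\nu$ lies within $O(\varepsilon^{E+1})$ of the arc described by (4) for $|t|\le2\varepsilon$, with unnamed coordinates equal to zero. This arc has length $O(\varepsilon)$. Hence $U_\varepsilon$ is covered by $O(\varepsilon^{-E})$ cubes of side $O(\varepsilon^{E+1})$, and the volume bound follows. $\square$

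**Theorem 1.** *Let $m\ge2$ and $1\le q\le n$. There is an instance satisfying Assumption 1, with a downward monotone uncertainty set, at most $m$ uncertain constraints, at most $2(m+q)$ recourse variables, and coefficients in $\{0,\pm1\}$, such that*

$$\rho(\varepsilon)\lesssim\varepsilon^{\,q+(q-1)E+(n-q)E'}.$$

*Proof.* Take

$$\Xi:=\{(\mu,\eta)\ge0:\ \mu\le\mathbf 1,\ \mu_q+\mathbf 1^\top\eta\le1\},\qquad \nu:=(\mu_1,\dots,\mu_{q-1},1-\mu_q),$$

and let the recourse problem be (2) for $L(\lambda,\mu):=L_0(\lambda,\nu)$. The constant term of $L_0$ gives $\phi\le1$, and (5) gives $\Phi=1$.

If $\phi(\mu)>1-\varepsilon$, then $\nu\in U_\varepsilon$. The fiber $\Xi(\mu)$ has volume $\nu_q^{\,n-q}/(n-q)!$. The result now follows from Lemma 3. $\square$

### 3.2. Other sampling schemes

One might hope to do better with grids, low-discrepancy sequences, or a distribution concentrated near the vertices. Translating the tube rules this out.

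**Proposition 1.** *Let $m\ge2$, $n=q$, $\Xi=[0,1]^q$ and $0<\gamma<q+(q-1)E$. For every deterministic or random sequence $\mu^1,\mu^2,\dots$ in $\Xi$, there is an instance satisfying Assumption 1, with at most $m$ uncertain constraints, on which almost surely*

$$\Phi-\max_{j\le k}\phi(\mu^j)\ge k^{-1/\gamma}\quad\text{for all large }k.$$

*Proof.* For $\omega\in[0,1/2]^q$, use (2) with $L(\lambda,\mu):=L_0(\lambda,\mu-\omega)$. Again $\Phi=1$ by (5), and $\phi(\mu)>1-\varepsilon$ implies $\mu-\omega\in U_\varepsilon$.

Fix a realization of the sequence and let $\varepsilon_\ell:=2^{-\ell/\gamma}$. The set of $\omega$ such that $\mu^j-\omega\in U_{\varepsilon_\ell}$ for some $j\le2^{\ell+1}$ has volume at most $2^{\ell+1}\operatorname{vol}(U_{\varepsilon_\ell})$. By Lemma 3, these volumes are summable.

By the Borel–Cantelli lemma, almost every $\omega$ belongs to only finitely many of these sets. For such an $\omega$, large $\ell$, and $2^\ell\le k<2^{\ell+1}$, the error is at least $\varepsilon_\ell\ge k^{-1/\gamma}$. By Fubini's theorem, some fixed $\omega$ has this property almost surely. $\square$

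### 3.3. A spurious value of discovery

The value of discovery VoD is the percentage by which (DDID) improves on the static problem, in which $w=0$. Karabas et al. (2026) estimate it by replacing both costs with their sampled values. The next example is nonasymptotic.

**Example 1.** Let $\Xi=[0,1]^q$, $\mathcal W=\{0,1\}^q$ and $m=q+1$. Consider (2) for the minimum of the $2q+1$ terms

$$1,\qquad\lambda_0-2\lambda_1,\qquad\lambda_i-\lambda_0\mu_i\ \ (i\le q),\qquad\lambda_i\mu_i-\lambda_{i+1}\ \ (i<q).$$

Take $w=\mathbf 1$. By homogeneity, $\phi(\mu)=1$ if some $\lambda\ge0$ makes all terms positive, and $\phi(\mu)=0$ otherwise. With $\sigma_i=\lambda_i/\lambda_0$, positivity means

$$\sigma_1<\tfrac12,\qquad\mu_i<\sigma_i,\qquad\sigma_{i+1}<\sigma_i\mu_i.$$

These inequalities hold for $\sigma_1=1/4$, $\mu_i=\sigma_i/2$ and $\sigma_{i+1}=\sigma_i^2/4$. Thus full information has cost $1$, and no other $w$ can do better. The static problem also has cost $1$, since one may put all weight on the constant term. Hence $\mathrm{VoD}=0$.

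On the other hand, the same inequalities force $\mu_i<2^{-2^{i-1}}$ for every $i$. This event has probability $2^{1-2^q}$. The estimated value of discovery of $w=\mathbf 1$ is therefore 100% with probability at least $1-k\,2^{1-2^q}$. For $q=7$, the instance has 15 recourse variables, and $2^{100}$ samples give this wrong answer with probability at least $1-2^{-27}$.

## 4. UPPER BOUNDS

Throughout this section, Assumption 1 holds. We subtract $\Phi$ from every $c_\kappa$, so that $\sup L=\Phi=0$.

### 4.1. Any number of uncertain constraints

By Lemma 2, it suffices to find near-optimal pairs $(\lambda,\mu)$ with $\lambda$ not too large. We use three classical facts.

- **(F1)** A semialgebraic function with no zero on $(0,\tau_0)$ equals $(h_0+o(1))\tau^\theta$ as $\tau\downarrow0$, for some $h_0\ne0$ and rational $\theta$ (Bochnak et al. 1998).
- **(F2)** For a dominant morphism between irreducible complex varieties of equal dimension, a general fiber is finite, and its cardinality is the degree of the extension of function fields.
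- **(F3)** A system of $a+b+e$ equations on $\mathbb P^a\times\mathbb P^b\times\mathbb P^e$, with multidegrees $(d_{j1},d_{j2},d_{j3})$, has at most as many isolated solutions as the coefficient of $X_1^aX_2^bX_3^e$ in $\prod_j(d_{j1}X_1+d_{j2}X_2+d_{j3}X_3)$ (Morgan and Sommese 1987).

Let $\mathcal E$ be the space of maps $F:\mathbb C^a\times\mathbb C^b\to\mathbb C^s$ that are affine in each argument, and let $J_F$ denote the Jacobian matrix. We call $F$ *singular* if $F(\sigma,\mu)=0$ and $\pi^\top J_F(\sigma,\mu)=0$ for some $(\sigma,\mu)$ and some $\pi\ne0$. The count in the next proof is the one that bounds the number of totally mixed equilibria of a three-player game (McKelvey and McLennan 1997).

**Lemma 4.** *Let $1\le s\le a+b+1$ and $\gamma\in\mathbb C^s$. There is a nonzero polynomial $D$ on $\mathcal E$ that vanishes at every singular map and satisfies*

$$\deg_u D(F+u\gamma)\le4^{\min\{a,b\}}\binom{a+b}{a}\qquad\text{for each }F\in\mathcal E.$$

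*Proof.* It suffices to treat $\gamma\ne0$. After a linear change of coordinates, $\gamma$ is the last unit vector.

Let $I$ be the set of $(F,\sigma,\mu,[\pi])$ satisfying the singularity equations, where $[\pi]\in\mathbb P^{s-1}$. The value and the Jacobian of $F$ at a point can be prescribed freely. Hence, for fixed $(\sigma,\mu,[\pi])$, these are $s+a+b$ independent linear conditions on $F$. So $I$ is a vector bundle over $\mathbb C^a\times\mathbb C^b\times\mathbb P^{s-1}$, and it is irreducible of dimension $\dim\mathcal E-1$.

Write $F=F'+u\gamma$, where $u$ is the constant term of the last component. Then $F'$ ranges over a space $\mathcal E'$ of dimension $\dim I$. If the projection $I\to\mathcal E'$ is not dominant, let $D$ be a nonzero polynomial in $F'$ that vanishes on its image.

Otherwise, clear the denominators in the minimal polynomial of $u$ over the function field of $\mathcal E'$. This gives a nonzero polynomial $D$ that vanishes on $I$. By (F2), its degree in $u$ is at most the cardinality of a general fiber.

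In a fiber, the last equation of $F=0$ determines $u$ from $(\sigma,\mu)$. The remaining system in $(\sigma,\mu,[\pi])$ has $s-1$ equations of multidegree $(1,1,0)$, $a$ of multidegree $(0,1,1)$, and $b$ of multidegree $(1,0,1)$. A general fiber is finite, so its points are isolated solutions. By (F3), their number is at most the coefficient of $X_1^aX_2^bX_3^{s-1}$ in

$$(X_1+X_2)^{s-1}(X_2+X_3)^a(X_1+X_3)^b.$$

By symmetry, assume $a\le b$. Setting $X_2=X_3=1$ bounds this coefficient by

$$2^a\binom{s-1+b}{a}\le2^a\binom{a+2b}{a}\le4^a\binom{a+b}{a}.\qquad\square$$

**Theorem 2.** *Let Assumption 1 hold and let $N:=4^{\min\{m-1,q\}}\binom{m+q-1}{q}$. For each small $\varepsilon>0$, there are $\lambda\ge0$ and $\mu\in P$ such that*

$$L(\lambda,\mu)\ge\Phi-\varepsilon,\qquad\|\lambda\|_1\lesssim\varepsilon^{-(N-1)}.$$

*Consequently, $\rho(\varepsilon)\gtrsim\varepsilon^{nN}$.*

*Proof.* The last claim follows from the first and Lemma 2. The first is clear if $L$ attains its supremum, so assume that $L<0$ everywhere. For $\tau>0$, let

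$$H(\tau):=\max_{\sigma\in\Sigma_m,\ \mu\in P}\ \min_\kappa\{\tau c_\kappa+\sigma^\top f_\kappa(\mu)\}=\tau\max_{\|\lambda\|_1=1/\tau,\ \lambda\ge0,\ \mu\in P}L(\lambda,\mu)<0.$$

By compactness, $\|\lambda\|_1\to\infty$ along any sequence on which $L\to0$. Thus $\limsup_{\tau\downarrow0}H(\tau)/\tau=0$. As $H$ is semialgebraic, (F1) gives $H(\tau)=(h_0+o(1))\tau^\theta$ with $h_0<0$ and $\theta>1$.

It is enough to prove that $N\ge2$ and $\theta\ge N/(N-1)$. Indeed, we then have $-H(\tau)/\tau\lesssim\tau^{1/(N-1)}$, and we take $\tau$ proportional to $\varepsilon^{N-1}$.

*Optimality conditions.* A *pattern* consists of a face $\Lambda$ of $\Sigma_m$, a face $\Pi$ of $P$, and a set $S$ of indices with $1\le|S|\le\dim\Lambda+\dim\Pi+1$. In affine coordinates on these faces, the functions $\sigma^\top f_\kappa(\mu)$ with $\kappa\in S$ define a map $F\in\mathcal E$. Let $D$ be the polynomial of Lemma 4 for this pattern and $\gamma=c_S$. Since $\dim\Lambda\le m-1$ and $\dim\Pi\le q$, the degree bound in that lemma is at most $N$.

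Take a maximizer in the definition of $H(\tau)$, and the faces that contain it in their relative interiors. The gradients of the active terms along these faces have $0$ in their convex hull, since otherwise there would be a common ascent direction. By Carathéodory's theorem, $\dim\Lambda+\dim\Pi+1$ of them suffice. Thus, for each $\tau$, some pattern makes $F+\tau c_S-H(\tau)\mathbf 1$ singular, and so

$$D\big(F+\tau c_S-H(\tau)\mathbf 1\big)=0. \tag{6}$$

*Perturbation.* The polynomial $(\tau,v)\mapsto D(F+\tau c_S-v\mathbf 1)$ may vanish identically, so we perturb the data. For each pattern, the linear map $(f_\kappa)_\kappa\mapsto F$ is onto the real points of $\mathcal E$. Therefore $D(F)$ is a nonzero polynomial in the real data. There are finitely many patterns, so we can choose real affine maps $f^j_\kappa\to f_\kappa$ such that $D(F^j)\ne0$ for every pattern and every $j$.

The polynomials $Q^j(\tau,v):=D(F^j+\tau c_S-v\mathbf 1)$ are nonzero. They have degree at most $N$ in $\tau$ and total degree at most $\deg D$. Scale their coefficient vectors to unit norm. After passing to a subsequence, they converge, for every pattern, to a nonzero polynomial $Q$ with $\deg_\tau Q\le N$.

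Let $H^j$ be defined like $H$ from the perturbed data, so that $H^j(\tau)\to H(\tau)$. The derivation of (6) applies to these data as well. For fixed $\tau$, one pattern occurs for infinitely many $j$, and its limit polynomial satisfies $Q(\tau,H(\tau))=0$. Consequently, a single $Q$ satisfies this equation along a sequence $\tau\downarrow0$.

*The exponent.* Along this sequence, a monomial $\tau^iv^\ell$ of $Q$ has order $\tau^{i+\theta\ell}$ at $v=H(\tau)$. The smallest order must be shared by two distinct monomials. Hence $\theta=(i-i')/(\ell'-\ell)$ is a ratio of positive integers with numerator at most $N$. As $\theta>1$, we obtain $N\ge2$ and $\theta\ge N/(N-1)$. $\square$

For $m=1$ we have $N=1$, so $\rho(\varepsilon)\gtrsim\varepsilon^n$. In this case, the proof also shows that $L$ attains its supremum.

### 4.2. A single query

**Proposition 2.** *Let Assumption 1 hold and let $q=1$. Then $\rho(\varepsilon)\gtrsim\varepsilon^n$, whatever the value of $m$.*

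*Proof.* By Lemma 1, $\phi(\mu)$ is the value of (2). Feasibility and optimality of each basis of (2) are determined by the signs of finitely many polynomials in $\mu$. Hence, finitely many points split $P$ into open intervals on which $\phi$ is rational; see also Freund (1985). Being bounded, $\phi$ is Lipschitz on each of these intervals.

By (1), $\phi$ is lower semicontinuous. Thus $\Phi$ is the supremum of $\phi$ over one of the open intervals, and $\phi>\Phi-\varepsilon$ on a subinterval of length $\gtrsim\varepsilon$. Choose $\xi^*\in\Xi$ above its midpoint. The set $(1-\theta)\xi^*+\theta\,\Xi$ projects into the subinterval for some $\theta\gtrsim\varepsilon$, and it has probability $\theta^n$. $\square$

### 4.3. Two uncertain constraints

For $m=2$, Theorem 1 gives the exponent $nq$. To match it, one ball of near-optimal scenarios is not enough. We show that, whenever the multipliers grow at the maximal rate, there is a whole tube of such scenarios.

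**Theorem 3.** *Let Assumption 1 hold and let $m=2$. Then $\rho(\varepsilon)\gtrsim\varepsilon^{nq}$. Moreover, for each small $\varepsilon>0$, there are $\lambda\ge0$ and $\mu\in P$ with $L(\lambda,\mu)\ge\Phi-\varepsilon$ and $\|\lambda\|_1\lesssim\varepsilon^{-q}$.*

*Proof.* By Lemma 2, we may assume that $L<0$ everywhere.

*A one-parameter linear program.* Write $\lambda=z_0(1-s,s)$ with $s\in[0,1]$, and $z:=z_0(1,\mu)$. Then $z$ ranges over the pointed cone $\mathcal C\subset\mathbb R^{q+1}$ generated by $\{1\}\times P$. We have $\lambda^\top f_\kappa(\mu)=A_\kappa(s)z$ for a row vector $A_\kappa(s)$ that is affine in $s$. Consider

$$\max\{v:\ z\in\mathcal C,\ \ v-A_\kappa(s)z\le c_\kappa\ \text{ for each }\kappa\}. \tag{7}$$

For each $s$, this program has an optimal vertex and a negative value. The supremum of these values over $s$ is $0$.

Describe each optimal vertex by a basis of $q+2$ linearly independent active constraints. We include a facet constraint of $\mathcal C$ whenever one is active. There is a strictly monotone sequence $s_j\to s^*$ along which the values tend to $0$ and the basis is constant. Put $t:=|s-s^*|$ on the side of this sequence.

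In the basis matrix, the $q+1$ columns of $z$ are affine in $t$. The column of $v$ and the right-hand side are constant. Cramer's rule gives

$$z(t)=\frac{Z(t)}{\Delta(t)},\qquad v(t)=\frac{V(t)}{\Delta(t)},\qquad\deg Z_i\le q,\qquad\deg V\le q+1.$$

All slacks are rational in $t$ and nonnegative along the sequence. Thus $(z(t),v(t))$ is feasible for all small $t>0$. Also, $v(t)<0$ and $v(t)\to0$, so that

$$-v(t)\lesssim t,\qquad\operatorname{ord}\Delta\le\operatorname{ord}V-1\le q.$$

The polynomial $Z_0$ is nonzero, since otherwise $z(t)=0$ and $v(t)\le\min_\kappa c_\kappa=L(0,\mu)<0$. The corresponding pairs $(\lambda(t),\mu(t))$ satisfy

$$-L(\lambda(t),\mu(t))\lesssim t,\qquad\|\lambda(t)\|_1\lesssim t^{-\gamma},\qquad\gamma:=\operatorname{ord}\Delta-\operatorname{ord}Z_0\le q. \tag{8}$$

This proves the second claim. If $\gamma\le q-1$, the first claim follows from Lemma 2. If $q=1$, it follows from Proposition 2. We may therefore assume $\gamma=q\ge2$, which means that $\operatorname{ord}\Delta=q$, $\operatorname{ord}V=q+1$ and $Z_0(0)\ne0$.

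*The curve stays away from the boundary.* Suppose that the basis contains a facet constraint. This row is constant, and it has zeros in the column of $v$ and on the right-hand side. Expanding along it gives $\deg V\le q$, a contradiction.

By our choice of basis, no facet constraint is active along the sequence. Each facet inequality of $\mathcal C$, evaluated at $Z(t)$, therefore gives a nonzero polynomial of degree at most $q$. Since $\mu(t)=(Z_1(t),\dots,Z_q(t))/Z_0(t)$ and $Z_0(0)\ne0$, we obtain

$$\operatorname{dist}(\mu(t),\partial P)\gtrsim t^q. \tag{9}$$

*The curve has nonzero speed.* Stack the rows $A_\kappa$ of the basis into a matrix $A^0+tA^1$, and let $c_B$ be the right-hand side. Multiplying the basis equations by $\Delta$ gives

$$(A^0+tA^1)Z(t)=V(t)\mathbf 1-\Delta(t)c_B=O(t^2).$$

Hence $A^0Z(0)=0$ and $A^0Z'(0)+A^1Z(0)=0$. If $Z'(0)$ were a multiple of $Z(0)$, we would have $(A^0+tA^1)Z(0)=0$ for every $t$. The basis matrix would then always be singular, which is false. Therefore $\mu'(0)\ne0$.

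*The volume.* Let $t$ range over $[t_\varepsilon,2t_\varepsilon]$, where $t_\varepsilon$ is a small constant multiple of $\varepsilon$. Let $r_\varepsilon$ be a small constant multiple of $\varepsilon^{q+1}$. By (8) and the Lipschitz property of $L(\lambda(t),\cdot)$, we have $\phi>-\varepsilon$ on the ball of radius $r_\varepsilon$ around $\mu(t)$. By (9), this ball lies in $P$, at distance $\gtrsim\varepsilon^q$ from $\partial P$. Since $\mu'(0)\ne0$, we can select $\gtrsim\varepsilon/r_\varepsilon$ disjoint such balls.

Fix an interior point $(\mu^\circ,\eta^\circ)$ of $\Xi$. Each $\mu$ in these balls can be written as $(1-\theta)\tilde\mu+\theta\mu^\circ$ with $\tilde\mu\in P$ and $\theta\gtrsim\varepsilon^q$. By convexity, $\Xi(\mu)$ contains a translate of $\theta\,\Xi(\mu^\circ)$, so its volume is $\gtrsim\varepsilon^{q(n-q)}$. Altogether,

$$\rho(\varepsilon)\gtrsim\frac{\varepsilon}{r_\varepsilon}\,r_\varepsilon^{\,q}\,\varepsilon^{q(n-q)}\gtrsim\varepsilon^{1+(q-1)(q+1)+q(n-q)}=\varepsilon^{nq}.\qquad\square$$

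## 5. WORST-CASE RATES

### 5.1. Sampling

We now combine the two sides, with $p$, $d$, $E$ and $E'$ as in Section 3.

**Theorem 4.** *Let $m\ge1$, $1\le q\le n$ and $\beta:=\binom{m+q-1}{q}$. Over the instances satisfying Assumption 1, the following hold.*

1. *$\alpha(m,q,n)=n$ if $m=1$ or $q=1$, and $\alpha(2,q,n)=nq$.*
2. *If $m\ge2$, then $q+(q-1)E+(n-q)E'\le\alpha(m,q,n)\le n\,4^p\beta$.*
3. *If $m,q\ge2$, then $n\beta^{1/16}\le\alpha(m,q,n)\le n\beta^3$.*

*Moreover, $\alpha(m,q,n)=\Theta(nq^{m-1})$ for fixed $m$, and $\alpha(m,q,n)=\Theta(m^q)$ for fixed $n\ge q\ge2$.*

*Proof.* On $\Xi=\{\xi\ge0:\mathbf 1^\top\xi\le1\}$, the recourse problem $\min\{y\in[0,1]:y\ge\mu_1\}$ has $\rho(\varepsilon)=\varepsilon^n$. Hence $\alpha\ge n$ in all cases. For $m=2$, we have $E=E'=q$, so the exponent in Theorem 1 is $nq$. The first two items now follow from Lemma 2, Theorems 1–3 and Proposition 2.

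For the third item, $\beta\ge2^p$ gives the upper bound. For the lower bound, $E\ge E'$ and $n\ge q\ge2$ imply

$$\alpha\ge q+(n-1)E'\ge n(E'+1)/2\ge n\sqrt{E'}.$$

We have $E'\ge(d+1)^{p/2}$. This is immediate for $p\ge2$, while for $p=1$ we have $E'=d=q\ge2$. Finally,

$$\beta\le\Big(\frac{e(m+q-1)}{p}\Big)^p\le\big(e(d+2)\big)^p\le(d+1)^{4p},$$

which proves the third item.

For fixed $m\ge2$ and large $q$, both $E=E'$ and $\beta$ are $\Theta(q^{m-1})$. For fixed $q$ and large $m$, both $E$ and $\beta$ are $\Theta(m^q)$. The last two claims thus follow from the first two items. $\square$

**Remark 2.** *By Lemma 1, $\phi$ is also the recourse value of an instance with uncertainty set $P$ and no unqueried parameter. Sampling uniformly from $P$ instead of $\Xi$ therefore replaces $n$ by $q$ in the upper bounds. For downward monotone $\Xi$, one simply has $P=\{\mu:(\mu,0)\in\Xi\}$. For $m=2$, this lowers the exponent from $nq$ to $q^2$. By Proposition 1, no scheme chosen independently of the recourse data has a smaller worst-case exponent.*

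### 5.2. Penalizing the uncertain constraints

A natural alternative to sampling is to bound the multipliers by a constant $M$ and solve the resulting bilinear problem globally. By the minimax theorem, this computes

$$\Phi_M:=\max_{\mu\in P}\ \min_{y\in Y}\Big\{c^\top y+M\max_i[G_i(\mu,y)]^+\Big\}=\max\{L(\lambda,\mu):\ \mu\in P,\ \lambda\ge0,\ \|\lambda\|_1\le M\}.$$

**Corollary 1.** *Let Assumption 1 hold.*

1. *If $m=1$, then $\Phi_M=\Phi$ for large $M$.*
2. *If $m=2$, then $\Phi-\Phi_M=O(M^{-1/q})$, and this order is attained.*
3. *If $m\ge2$, then $\Phi-\Phi_M=O(M^{-1/(N-1)})$ with $N=4^p\beta$, and some instances have $\Phi-\Phi_M=\Omega(M^{-1/E})$.*

*Proof.* The upper bounds are the multiplier bounds of Theorems 2 and 3. On the instance of Theorem 1, Lemma 3 shows that $\Phi_M>1-\varepsilon$ requires $M\gtrsim\varepsilon^{-E}$. For $m=2$, we have $E=q$. $\square$

## 6. CONCLUSION

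We turned the almost sure convergence of the sampling estimator for (DDID) into polynomial rates, and showed how far these rates can be improved. The worst-case exponent is known exactly for one query and for at most two uncertain constraints. It is known up to a constant factor for any fixed number of uncertain constraints. When the numbers of queries and uncertain constraints are equal and grow together, the exponent grows exponentially. A sampled value of discovery should therefore not be read as a certificate without further assumptions.

Two questions remain open. The first is the exact exponent for $m\ge3$ and $q\ge2$. The second is the sharp rate when the sampled objective is also minimized over continuous first-stage decisions.
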